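# A Smoothing Newton Method with a Doubly Logarithmic Iteration Bound for Semilinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear complementarity problem with $F(x)=Mx+f(x)$, where $M$ is a sufficient matrix and each $f_i$ is a continuous, nondecreasing, piecewise analytic function of $x_i$ alone. Our method combines Newton steps on a smoothed equation with Aitken extrapolation. Its inputs are a bound on one solution, a bound $\kappa$ on the handicap of $M$, and a suitable partition of the range of each variable. It reaches residual $\epsilon$ after solving at most $C_1+C_2\log\log(\Gamma/\epsilon)$ Newton systems, where $\Gamma$ measures the size of the data. For polynomial $f$, the constants $C_1,C_2$ do not depend on the coefficients of $f$. They are polynomial in the dimension, the degree, $\kappa$ and the logarithm of the circuit imbalance of $M$. The iterates converge R-superlinearly, with an order independent of the dimension. For piecewise affine $f$, a projection step gives finite termination. No bounded level set, nonsingularity condition, strict complementarity or error bound is assumed.

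**Key words.** nonlinear complementarity problem, smoothing Newton method, sufficient matrix, superlinear convergence, iteration complexity

## 1 Introduction

Given a map $F$ of $n$ variables, the problem NCP(F) asks for a point with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Its solutions are the zeros of $H(x)=\min\{x,F(x)\}$. A smoothing Newton method approaches them by linearizing smooth equations whose smoothing parameter tends to zero.

Building on Chen, Qi and Sun [4] and Chen and Ye [5], Li and Li [16, Theorem 3.5] proved that such a method converges globally and superlinearly. The rate is quadratic if $F'$ is locally Lipschitz, and convergence is finite if $F$ is affine. They assume a bounded level set, nonsingular smoothed Jacobians, and uniformly invertible limiting Jacobians near an accumulation point. The last assumption makes the solution isolated. The theorem gives no bound on the number of iterations that precede the fast phase.

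Several local results need less regularity. Dan, Yamashita and Fukushima [9] use a local error bound for monotone problems. Lee and Wright [15] allow a Hölder error bound with a restricted exponent. For sufficient linear complementarity problems, superlinear convergence and finite termination are known without nondegeneracy [22, 23]. Singular zeros of analytic systems can be approached by extrapolating a fractional power series [18], and a superlinear rate in the corank-one case is proved in [13]. For nonlinear problems, these rates apply in a neighbourhood of uncontrolled size.

Global bounds are usually proportional to $\log(1/\epsilon)$. This holds for interior methods [12, 14], for the recent improvement of their dependence on the handicap [17], and for the polynomial smoothing Newton method of Dai, Diao, Liu and Zhang [8]. It also holds for the scaling method of Hochbaum and Shanthikumar [11] for separable convex programs. Bounds that depend only on the constraint matrix are known for linear programs [7, 25] and separable quadratic programs [6, 26]. For polynomial data, algebraic algorithms achieve a $\log\log(1/\epsilon)$ dependence, at a cost exponential in $n$ [20].

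This paper treats the semilinear maps

$$F(x)=Mx+f(x),\qquad f(x)=(f_1(x_1),\dots,f_n(x_n))^T, \tag{1.2}$$

where $M$ is a $P_*(\kappa)$ matrix and each $f_i$ is continuous, nondecreasing and, for example, piecewise analytic. The class contains all sufficient linear complementarity problems and the optimality systems of linearly constrained separable convex polynomial programs.

For this class we replace the level set and nonsingularity assumptions of [16] by the existence of a solution in a known box. We also turn the asymptotic rate into a global bound. If the $f_i$ are polynomials of degree at most $d$, with $d\ge2$, Theorem 4.2 gives $\|H(x)\|_\infty\le\epsilon$ after

$$O\Big((1+\kappa)\,n^{5/2}d^{9}\log\big(nd(1+\kappa)\chi\big)+n^2d^6\log\log(\Gamma/\epsilon)\Big) \tag{1.3}$$

Newton systems. Here $\chi$ is the circuit imbalance of $M$. The coefficients of $f$ and the size of the box enter only through $\Gamma$, so the bound is uniform over degenerate and nearly degenerate problems. It covers, for instance, $F(x)=((x_1-1)^3,0)^T$, which has an unbounded solution set and no Lipschitz error bound. We know of no earlier bound of the form (1.3) beyond the piecewise affine case, even for network flows with convex cubic costs.

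The result has limits. It does not cover nonseparable nonlinear terms or matrices that are not sufficient. It assumes exact real arithmetic. A univariate preprocessing step, which for polynomials locates the zeros of each $f_i'$, is not counted. The order proved without regularity is below two, although Remark 4.4 retains the quadratic rate of [16] at regular solutions.

The analysis is guided by the discovery of Vavasis and Ye [25] that the central path of a linear program has $O(n^2)$ curved parts, and by the later treatments in [2, 7]. Our main new step is Proposition 2.5, a nonlinear and nonmonotone counterpart. Outside a few short ranges of the parameter, each coordinate of the trajectory nearly follows a power law. Aitken's process [1] can exploit this without knowing the exponent.

Section 2 studies the smoothing approximation of a box constrained problem. Section 3 states and analyses the method, and Section 4 applies it to NCP(F).

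## 2 Properties of a Smoothing Approximation and Its Trajectory

Products and quotients of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and logarithms have base 2.

Let $\nu=1+4\kappa$ and $\varphi(t)=\max\{\nu t,t\}$. An $N\times N$ matrix $M$ is in $P_*(\kappa)$ if $\sum_i\varphi(a_i(Ma)_i)\ge0$ for all $a$ [14]. The union of these classes is the class of sufficient matrices [24], which contains all positive semidefinite matrices and all P-matrices. For $h\ge0$, the definition gives

$$a_i(Ma)_i\le h\ \text{ for all } i\quad\Longrightarrow\quad a_i(Ma)_i\ge-\nu(N-1)h\ \text{ for all } i. \tag{2.1}$$

A nonzero vector of $\mathcal W=\{(a,Ma):a\in R^N\}$ is *elementary* if its support is minimal. The *circuit imbalance* $\chi=\chi(M)$ is the largest absolute ratio of two nonzero entries of an elementary vector. It is finite, and it equals 1 for totally unimodular $M$. We use the conformal decomposition theorem [21]: every $w\in\mathcal W$ is a sum of at most $2N$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $w$. In particular, each summand is bounded by $|w|$ entrywise.

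**Definition 2.1** *Let $d\ge2$. A nondecreasing $C^2$ function on a closed interval of length $b$ is of type $d$ if its derivative equals $PU$, where*

- *$P$ is a real polynomial of degree at most $d-1$ that vanishes identically or has no complex zero with real part in the open interval;*
- *$U$ is a positive $C^1$ function with $|U'|\le U/b$.*

In Sections 2 and 3, $F$ has the form (1.2) in $N$ variables, $M\in P_*(\kappa)$, and $f_i$ is of type $d$ on $[0,b_i]$. We seek $x\in B=\prod_i[0,b_i]$ with

$$F_i(x)(t-x_i)\ge0\qquad\text{for all } t\in[0,b_i]\text{ and all } i. \tag{2.2}$$

A solution exists because $B$ is compact and convex.

Write $F=s-s'$, with $s$ complementary to $x$ and $s'$ complementary to $b-x$. Smoothing each complementary pair $(a,a')$ by $a+a'-\sqrt{(a-a')^2+4\mu}=0$, as in [3], gives $s=\mu/x$ and $s'=\mu/(b-x)$. The smoothed equation is therefore

$$\Phi(x,\mu):=F(x)-\mu\psi(x)=0,\qquad \psi_i(x)=\frac1{x_i}-\frac1{b_i-x_i},\qquad x\in\operatorname{int}B. \tag{2.3}$$

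Our iterates stay inside $B$, and no sign is imposed on $F(x)$. The Jacobian of $\Phi$ is $M+\Theta$ with $\Theta=\operatorname{diag}(\theta)$. We use the notation

$$\theta_i=f_i'(x_i)+\frac{\mu}{x_i^2}+\frac{\mu}{(b_i-x_i)^2},\quad \delta_i=\min\{x_i,b_i-x_i\},\quad \xi_i=\sqrt{\mu/\theta_i},\quad \eta_i=\mu/\xi_i .$$

Thus $\xi\le\delta$ and $\theta\xi=\eta$. We also fix the constants

$$\Lambda_0=4\nu N,\qquad \Lambda=48d\nu N,\qquad \beta=\frac1{48d\nu},\qquad \omega=2d\sqrt\nu .$$

We omit the index $i$ when a single coordinate is discussed.

Two estimates will be used repeatedly. Every zero $z$ of $P$ satisfies $|t-z|\ge\delta(t)$ on $(0,b)$. Hence $|h'|\le dh/\delta$ for both $h=f'$ and $h=\theta(\cdot,\mu)$. If $s=|t'-t|/\delta(t)\le1/(2d)$, integration gives

$$(1-ds)h(t)\le h(t')\le\frac{h(t)}{1-ds},\qquad \Big|\int_t^{t'}\big(h(\tau)-h(t)\big)\,d\tau\Big|\le\frac{d\,h(t)(t'-t)^2}{\delta(t)}. \tag{2.4}$$

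The second estimate is

$$(M+\Theta)a=y\quad\Longrightarrow\quad\|a/\xi\|\le\sqrt\nu\,\|y/\eta\|. \tag{2.5}$$

To see this, put $p=a/\xi$ and $p'=Ma/\eta$. Then $p+p'=y/\eta$ and $a_i(Ma)_i/\mu=p_ip_i'\le(y_i/\eta_i)^2/4$. The $P_*(\kappa)$ property gives $p^Tp'\ge-\kappa\|y/\eta\|^2$, so $\|p\|^2\le(1+2\kappa)\|y/\eta\|^2$.

For each $\mu>0$, equation (2.3) has a solution, by the Poincaré–Miranda theorem on a slightly smaller box. The solution is unique by (2.1) with $h=0$, since $f_i-\mu\psi_i$ is strictly increasing. We call it $x(\mu)$. It is $C^1$ in $\mu$ by (2.5) and the implicit function theorem. We write $\xi(\mu)$ for the value of $\xi$ at $(x(\mu),\mu)$.

For $x\in\operatorname{int}B$, let $x^+=x-(M+\Theta)^{-1}\Phi(x,\mu)$ be the Newton point, and put

$$\Delta(x,\mu)=\|(x^+-x)/\xi\|,\qquad r(x,\mu)=\|\delta\,\Phi(x,\mu)\|/\mu .$$

The next proposition follows the usual self-concordance argument [19].

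**Proposition 2.2** *Write $\Delta=\Delta(x,\mu)$.*

*(i) $\Delta\le\sqrt\nu\,r(x,\mu)$. If $\Delta\le1/(2d)$, then $x^+\in\operatorname{int}B$ and $r(x^+,\mu)\le2d\Delta^2$.*

*(ii) If $\omega\Delta\le1/8$, then $m\ge1$ Newton steps give $r\le(\omega\Delta)^{2^m}$, and $\|(x-x(\mu))/\xi(\mu)\|\le2\Delta$.*

*(iii) If $x\in R^N$ and $E=\|(x-x(\mu))/\xi(\mu)\|\le1/(2\omega)$, then $x\in\operatorname{int}B$ and $\Delta\le2E$.*

*(iv) If $r(x,\mu)\le\beta$ and $(1-\beta/\sqrt N)\mu\le\mu'\le\mu$, then one Newton step with parameter $\mu'$ gives a point with $r(\cdot,\mu')\le\beta$.*

**Proof** (i) The first claim follows from (2.5) and $\xi\le\delta$. With $\alpha=(x^+-x)/\xi$, (2.4) gives $|\Phi_i(x^+,\mu)|\le d\mu\alpha_i^2/\delta_i$. The step at most doubles $\delta_i$, which proves the second claim.

(ii) By (i), successive decrements satisfy $\Delta_{j+1}\le\omega\Delta_j^2$. This gives the bound on $r$, as well as $\Delta_j\le8^{-j}\Delta$ and $\sum_jd\Delta_j\le1/14$. By (2.4), each $\theta_i$ varies by a factor of at most $14/13$ over the whole sequence. The iterates therefore converge in $\operatorname{int}B$, and their limit is $x(\mu)$. The scaled distance is at most $\sqrt{14/13}\cdot\frac87\Delta\le2\Delta$.

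(iii) Since $E\le1/(4d)$, the point $x$ is interior. By (2.4), the same distance scaled at $x$ is some $E'\le\sqrt{4/3}\,E$. Expand $\Phi(x(\mu),\mu)=0$ about $x$ and apply (2.4) and (2.5). This gives $\Delta\le E'+d\sqrt\nu E'^2\le2E$.

(iv) Since $|\psi_i|\le1/\delta_i$, we have $r(x,\mu')\le2\beta/(1-\beta)\le3\beta$. By (i), the new residual is at most $18d\nu\beta^2\le\beta$. □

Fix a solution $x^*$ of (2.2). At $x=x(\mu)$, put

$$\lambda=F(x^*),\qquad u=x-x^*,\qquad g=f(x)-f(x^*),\qquad v=Mu=\mu\psi(x)-\lambda-g. \tag{2.6}$$

**Proposition 2.3** *(i) For $0<t\le1$, we have $t^{3/2}\Lambda^{-2}\xi(\mu)\le\xi(t\mu)\le\Lambda^2\xi(\mu)$.*

*(ii) At $x=x(\mu)$, every coordinate satisfies*

$$x^*\le\Lambda_0x,\quad b-x^*\le\Lambda_0(b-x),\quad \lambda u\le\Lambda_0\mu,\quad |u|\le\Lambda^2\xi,\quad |v|\le\Lambda^2\eta .$$

**Proof** We first record a consequence of (2.4). Let $y\in(0,b)$ and $y'\in[0,b]$ satisfy $(y-y')(f(y)-f(y'))\le\Lambda_0\mu$. Since $f'\ge f'(y)/2$ within distance $\delta(y)/(2d)$ of $y$,

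$$|y-y'|>\frac{\delta(y)}{2d}\quad\Longrightarrow\quad\theta(y,\mu)\delta(y)^2\le(8d^2\Lambda_0+2)\mu\le\Lambda^2\mu. \tag{2.7}$$

(i) Let bars denote values at $\bar\mu=t\mu$, and put $a=x-\bar x$. By (2.3), $a_i(Ma)_i=2(\mu+\bar\mu)-T_i$, where

$$T=a\big(f(x)-f(\bar x)\big)+\mu\Big(\frac{\bar x}{x}+\frac{b-\bar x}{b-x}\Big)+\bar\mu\Big(\frac{x}{\bar x}+\frac{b-x}{b-\bar x}\Big).$$

All terms are nonnegative, so (2.1) gives $T\le\Lambda_0\mu$. Thus $t\delta/\Lambda\le\bar\delta\le\Lambda\delta$, and (2.7) applies to $x,\bar x$ in either order.

If $|a|\le\delta/(2d)$, then $\bar\xi\le\sqrt2\,\xi$, by (2.4) and because $\theta/\mu$ is nonincreasing in $\mu$. Otherwise (2.7) gives $\delta\le\Lambda\xi$, so $\bar\xi\le\bar\delta\le\Lambda^2\xi$.

If $|a|\le\bar\delta/(2d)$, then $\bar\theta\le2\theta$, so $\bar\xi^2\ge t\xi^2/2$. Otherwise (2.7) gives $\bar\xi\ge\sqrt t\,\bar\delta/\Lambda\ge t^{3/2}\xi/\Lambda^2$.

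(ii) In the same way, $u_iv_i=2\mu-T_i$ with

$$T=ug+\lambda u+\mu\frac{x^*}{x}+\mu\frac{b-x^*}{b-x}.$$

Again all terms are nonnegative and $T\le\Lambda_0\mu$. This proves the first three bounds, and the first two imply $|u|\le\Lambda_0\delta$.

If $|u|\le\delta/(2d)$, then (2.4) gives $\theta u^2\le3\Lambda_0\mu$. Hence $|u|\le\Lambda\xi$ and $|g|\le2\theta|u|\le2\Lambda\eta$. Otherwise (2.7) gives $|u|\le\Lambda^2\xi$, and $|g|\le\Lambda_0\mu/|u|\le\Lambda\eta$.

If $\lambda\neq0$, then $x^*$ is an endpoint, so $|u|\ge\delta$ and $|\lambda|\le\Lambda_0\eta$. Since $\mu|\psi|\le\eta$, the bound on $v$ follows from (2.6). □

Replacing $x_i$ by $b_i-x_i$ and $F_i$ by $-F_i$ preserves $\kappa$, $\chi$, $d$ and $\xi$. For the rest of this section we may therefore assume $x^*\le b/2$. Then

$$\lambda\ge0,\qquad \lambda u=\lambda x,\qquad b\le2\Lambda_0(b-x),\qquad x\le2\Lambda_0\delta .$$

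For each coordinate, normalize $U(0)=1$ and write $P(t)=\sum_{k=0}^{d-1}c_kt^k$. Then $1/3\le U\le3$ and $|U(t)-1|\le2t/b$. Associate with the coordinate the following monomials in $\mu$, omitting any that are zero or undefined:

$$x^*,\qquad b,\qquad \mu/\lambda,\qquad (\mu/|c_k|)^{1/(k+2)}\quad(0\le k<d),\qquad (\mu/f'(x^*))^{1/2}. \tag{2.8}$$

Let $\mathcal M$ consist of $\sqrt\mu$, all these monomials $m$, and all quotients $\mu/m$. It has $O(Nd)$ members. Their exponents lie in $[0,1]$ and have denominators at most $d+1$, so distinct exponents differ by at least $\gamma=(d+1)^{-2}$.

Put $Q=\chi\Lambda^{d+8}$. Two positive numbers are *$p$-close* if their ratio lies in $[Q^{-p},Q^p]$. A coordinate is *stiff* at $\mu$ if $\xi\le\delta/\Lambda^3$, and *soft* otherwise.

**Lemma 2.4** *The following statements hold at every $\mu>0$.*

*(i) A stiff coordinate has $|u|\le\delta/\Lambda$, $\lambda=0$ and $\delta/2\le x^*\le2\delta$. Its $\xi$ is 1-close to $(\mu/f'(x^*))^{1/2}$.*

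*(ii) For a soft coordinate, the numbers*

$$\tau=x^*/x,\qquad x/b,\qquad \lambda x/\mu,\qquad \pi_k=|c_k|x^{k+2}/\mu \tag{2.9}$$

*are at most $Q$. If $p\ge2$ and $\xi$ is not $p$-close to one of the first four kinds of monomial in (2.8), then the corresponding number in (2.9) is at most $Q^{1-p}$.*

*(iii) Every $\xi_j$ is 4-close to a member of $\mathcal M$.*

**Proof** (i) The first three claims follow from $|u|\le\Lambda^2\xi$. Also $2\mu/\delta^2\le2\theta\Lambda^{-6}$, so $\theta/2\le f'(x)\le\theta$. By (2.4), $\theta/4\le f'(x^*)\le2\theta$.

(ii) Here $\xi\le x\le\Lambda^4\xi$, so $f'(x)x^2\le\Lambda^8\mu$. Each zero $z$ of $P$ satisfies $x+|z|\le(1+2x/\delta)|x-z|\le\Lambda|x-z|$. Factoring $P$ gives

$$\sum_k|c_k|x^k\le\Lambda^{d-1}P(x)\le\Lambda^df'(x).$$

Thus $\pi_k\le Q$. The other three numbers are at most $\Lambda_0$.

Each nonzero number in (2.9) is a power, with exponent at least one, of $x/m$ or $m/x$, where $m$ is the corresponding monomial. If $\xi$ is not $p$-close to $m$, then $x$ is not $(p-1)$-close to $m$. That ratio cannot exceed $Q$, so it is below $Q^{1-p}$.

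(iii) Call $i$ *free* if $\xi_i$ is not 3-close to any member of $\mathcal M$. A free coordinate is soft by (i), and all its numbers (2.9) are at most $Q^{-2}$. Both $xg/\mu$ and $f'(x)x^2/\mu$ then lie in $[0,3\sum_k\pi_k]$. By (2.6), each of $u/x$, $\xi/x$ and $xv/\mu$ lies in $[1/2,1]$. A free coordinate therefore satisfies

$$\xi/2\le u\le2\xi,\qquad \eta/4\le v\le\eta,\qquad \mu/4\le uv\le\mu. \tag{2.10}$$

Suppose that $\xi_j$ is not 4-close to any member. Then $j$ is free. The conformal decomposition of $(u,v)$ contains an elementary vector $(a,a')$ with $u_j/(2N)\le a_j\le u_j$. Its nonzero entries have absolute values between $\xi_j/(4N\chi)$ and $2\chi\xi_j$.

Call $\xi_i$ the *scale* of the entry $a_i$, and $\eta_i$ the scale of $a_i'$. An entry of scale $\sigma$ is at most $\Lambda^2\sigma$ in absolute value, so a nonzero entry has $\sigma\ge\xi_j/Q$. Put $\alpha=\Lambda^6$. If $\sigma$ is not 1-close to $\xi_j$, then the entry vanishes or $\sigma>Q\xi_j$. In both cases, $\alpha$ times its absolute value is at most $\sigma/8$.

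Consider the products $\Pi_i=(\alpha a_i-u_i)(\alpha a_i'-v_i)$. The scales $\xi_i$ and $\eta_i$ cannot both be 1-close to $\xi_j$, because then $\sqrt\mu$ would be too. If neither is, then $\Pi_i\le(\Lambda^2+1)^2\mu\le2\Lambda^4\mu$.

If exactly one is, then $i$ is free, because $\mathcal M$ is invariant under $m\mapsto\mu/m$. In this case $a_i,a_i'\ge0$. When $\xi_i$ is the close scale, (2.10) gives

$$\alpha a_i-u_i\ge-u_i,\qquad -v_i\le\alpha a_i'-v_i\le-v_i/2 .$$

When $\eta_i$ is the close scale, the two factors exchange roles. In both cases $\Pi_i\le u_iv_i\le\mu$.

For $i=j$, the first factor is at least $\alpha u_j/(4N)$, so $\Pi_j\le-\alpha\mu/(32N)$. Now (2.1) gives $\alpha\le64\nu N^2\Lambda^4<\Lambda^6$, a contradiction. □

Let $\mathcal S$ be the set of values of $\log\mu$ at which two members of $\mathcal M$ with different exponents are equal. Then $|\mathcal S|=O(N^2d^2)$. Put $W=12\gamma^{-1}\log Q$, and let a dot denote $\mu\,d/d\mu$.

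**Proposition 2.5** *On any interval of values of $\mu$ where $D:=\operatorname{dist}(\log\mu,\mathcal S)\ge W$, there are constants $\rho_i\in\{0\}\cup[1/(d+1),1]$ such that*

$$|\dot x_i(\mu)-\rho_i(x_i(\mu)-x_i^*)|\le2^{-\gamma(D-W)}\xi_i(\mu),\qquad i=1,\dots,N. \tag{2.11}$$

**Proof** Define $p\ge4$ by $Q^{p+8}=2^{\gamma D}$. Members of $\mathcal M$ with different exponents differ by a factor of at least $Q^{p+8}$. Hence all members that are 4-close to $\xi_i$ have the same exponent, which we call $\rho_i$. It exists by Lemma 2.4(iii), and it is constant on the interval by continuity.

Assign the exponent $\rho_i$ to the scale $\xi_i$ and the exponent $1-\rho_i$ to $\eta_i$. Two scales with different exponents differ by a factor of at least $Q^p$. Moreover, $\xi_i$ is not $p$-close to any member whose exponent differs from $\rho_i$.

Differentiating (2.3) gives $(M+\Theta)\dot x=\mu\psi$. We show that $(\rho u,(1-\rho)v)$ nearly satisfies this equation and nearly lies in $\mathcal W$.

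*The equation.* Put $e=(1-\rho)v+\theta\rho u-\mu\psi$. By (2.6),

$$e=\rho uf'(x)-(1-\rho)g-(1-\rho)\lambda+\rho\mu\Big(\frac{b-x^*}{(b-x)^2}-\frac{x^*}{x^2}\Big).$$

We claim that $|e|\le Q^{3-p}\eta$.

For a stiff coordinate, Lemma 2.4(i) gives $\rho=1/2$ and $\lambda=0$. The member $x^*\ge\xi$ has exponent zero, so $\xi\le Q^{-p}x^*\le2Q^{-p}\delta$. By (2.4), $|uf'(x)-g|\le d\theta u^2/\delta\le d\Lambda^4\mu/\delta$. The last term of $e$ is at most $4\mu/\delta$ in absolute value. Thus $|e|/\eta\le(d\Lambda^4+4)\xi/\delta\le Q^{1-p}$.

For a soft coordinate, we use $|e|/\eta\le x|e|/\mu$ and

$$\frac{xe}{\mu}=\sum_k\operatorname{sign}(c_k)\,\pi_kB_k-(1-\rho)\frac{\lambda x}{\mu}+\rho\Big(\frac{x(b-x^*)}{(b-x)^2}-\tau\Big),$$

where

$$B_k=\rho(1-\tau)U(x)-(1-\rho)\int_\tau^1s^kU(sx)\,ds .$$

Lemma 2.4(ii) bounds the terms as follows.

- The term containing $\lambda$ vanishes if $\rho=1$. Otherwise its absolute value is at most $Q^{1-p}$.
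- The last term vanishes if $\rho=0$. Otherwise $\tau,x/b\le Q^{1-p}$, and its absolute value is at most $Q^{2-p}$.
- If $\rho\ne1/(k+2)$, then $\pi_k\le Q^{1-p}$ and $|B_k|\le3\Lambda+3\Lambda^d\le Q$.
- If $\rho=1/(k+2)$, then $\tau,x/b\le Q^{1-p}$ and $(1-\rho)/(k+1)=\rho$. Replacing $U$ by 1 changes $B_k$ by at most $2Q^{1-p}$ and turns it into $\rho(\tau^{k+1}-\tau)$. Hence $\pi_k|B_k|\le3Q^{2-p}$.

The sum is at most $(3d+2)Q^{2-p}\le Q^{3-p}$, as claimed.

*The subspace.* Decompose $(u,v)$ conformally. Multiply each summand by the exponent of the smallest scale $\sigma_0$ on its support, and call the new sum $(\tilde u,\tilde v)\in\mathcal W$. An entry of that summand whose scale $\sigma$ has another exponent is at most $\chi\Lambda^2\sigma_0\le\chi\Lambda^2Q^{-p}\sigma$ in absolute value. There are at most $2N$ summands, so

$$|\tilde u-\rho u|\le Q^{1-p}\xi,\qquad |\tilde v-(1-\rho)v|\le Q^{1-p}\eta .$$

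Together, the two estimates give $|(M+\Theta)(\tilde u-\dot x)|\le3Q^{3-p}\eta$. By (2.5), $|\tilde u-\dot x|\le3\sqrt{\nu N}\,Q^{3-p}\xi$. Therefore $|\dot x-\rho u|\le Q^{4-p}\xi$, which is (2.11). □

Inequality (2.11) is unchanged by the reflections made above, so it holds in the original coordinates.

## 3 A Smoothing Newton Method for the Box Constrained Problem

The method keeps a parameter $\mu$, an integer span $\ell\ge\ell_0:=\lceil2\log\Lambda\rceil$, and three nodes $y^0,y^1,y^2\in\operatorname{int}B$ with

$$r(y^j,2^{-j}\mu)\le2^{-8\ell},\qquad j=0,1,2. \tag{3.1}$$

To *refine* a node is to apply Newton steps at its parameter until (3.1) holds. To *track* a point from $\mu'$ to $\mu'/2$ is to take one Newton step at each of the parameters $(1-j/(2J))\mu'$, $j=1,\dots,J$, where $J=\lceil\sqrt N/\beta\rceil$.

**Algorithm 1**

**Step 0** Set $\mu=\mu_0:=(1+\|bF(b/2)\|)/\beta$, $\ell=\ell_0$ and $y^0=b/2$. Obtain $y^1,y^2$ by tracking to $\mu/2$ and then to $\mu/4$. Refine the nodes.

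**Step 1** For each $i$, let $\zeta_i$ be the point of $[1/2,1]$ nearest to $(y_i^2-y_i^1)/(y_i^1-y_i^0)$, or 1 if the denominator vanishes. Form

$$\hat y^j=y^0+(1+\zeta+\dots+\zeta^{\ell+j-1})(y^1-y^0),\qquad j=0,1,2 .$$

Accept the trial if $\hat y^j\in\operatorname{int}B$ and $\Delta(\hat y^j,2^{-\ell-j}\mu)\le2^{-\ell}$ for all $j$.

**Step 2.1** If the trial is accepted, set $y^j:=\hat y^j$, $\mu:=2^{-\ell}\mu$ and then $\ell:=2\ell$. Refine the nodes and go to Step 1.

**Step 2.2** If it is rejected and $\ell>\ell_0$, set $\ell:=\ell/2$ and go to Step 1.

**Step 2.3** Otherwise, track $y^2$ from $\mu/4$ to $\mu/8$ to obtain $y^3$. Set $(y^0,y^1,y^2):=(y^1,y^2,y^3)$ and $\mu:=\mu/2$. Refine the nodes and go to Step 1.

**Remark** The algorithm is well defined by Proposition 2.2. We have $r(b/2,\mu_0)\le\beta$, and tracking preserves $r\le\beta$. Refining a tracked point takes $O(\log\ell_0)$ steps, so Steps 0 and 2.3 solve $O(d\nu\sqrt N)$ Newton systems.

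A trial accepted with span $\ell$ has $\omega\Delta\le2^{-\ell/2}$, and five Newton steps per node then give $r\le2^{-16\ell}$. An iteration that avoids Step 2.3 therefore solves at most 18 systems. The algorithm does not use $\chi$.

From now on, let $D(\mu)$ be the distance from $\log\mu$ to $\mathcal S'=\mathcal S\cup\{\log\mu_0\}$, and put $K=10(d+1)^2$.

**Lemma 3.1** *The trial is accepted whenever $D(\mu)\ge W+K\ell$.*

**Proof** On $[2^{-\ell-2}\mu,\mu]$ we have $D\ge W+8\ell/\gamma$, so (2.11) holds there with the factor $2^{-8\ell}$. Fix a coordinate. Let $x_m$ be its value on the trajectory at $2^{-m}\mu$, and put

$$z=2^{-\rho}\in[1/2,1],\qquad h=\Lambda^3\,2^{-8\ell}\xi(\mu).$$

Integrating (2.11) and using Proposition 2.3(i) gives $|(x_{m+1}-x^*)-z(x_m-x^*)|\le h$ for $m\le\ell+1$. The differences $a_m=x_{m+1}-x_m$ therefore satisfy $|a_{m+1}-za_m|\le2h$ for $m\le\ell$.

By (3.1) and Propositions 2.2 and 2.3(i), $|y^j-x_j|\le h$. With $\tilde a_j=y^{j+1}-y^j$, we obtain $|\tilde a_1-z\tilde a_0|\le6h$. Projection onto $[1/2,1]$ does not increase the distance to $z$, so $|\zeta-z||\tilde a_0|\le6h$. It follows that

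$$|a_m-\zeta^m\tilde a_0|\le|a_m-z^ma_0|+|a_0-\tilde a_0|+m|\zeta-z||\tilde a_0|\le(8m+2)h .$$

Summation gives $|\hat y^j-x_{\ell+j}|\le4(\ell+2)^2h\le2^{\ell+2}h$. Apply Proposition 2.3(i) again, together with $64\sqrt N\le\Lambda$ and $\Lambda^2\le2^\ell$. This yields

$$\Big\|\frac{\hat y^j-x(2^{-\ell-j}\mu)}{\xi(2^{-\ell-j}\mu)}\Big\|\le32\sqrt N\,\Lambda^5\,2^{-11\ell/2}\le2^{-\ell-1}.$$

Proposition 2.2(iii) shows that the trial is accepted. □

**Theorem 3.2** *Let $M\in P_*(\kappa)$, and let each $f_i$ be of type $d$ on $[0,b_i]$.*

*(i) For every $S\ge2$, Algorithm 1 reaches $\mu\le2^{-S}\mu_0$ after solving*

$$O\big(\nu N^{5/2}d^6\log(\Lambda\chi)+N^2d^4\log S\big)$$

*Newton systems. The implied constant is absolute.*

*(ii) Step 2.3 occurs finitely often. There are a solution $x^\infty$ of (2.2) and problem-dependent constants $C,c>0$ such that, after $k$ iterations,*

$$\|y^0-x^\infty\|\le C\exp(-c\,\varrho^k),\qquad \varrho=1+\frac1{100(d+1)^2}.$$

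**Proof** (i) At the start of every iteration,

$$D(\mu)\le W+2K\ell. \tag{3.2}$$

This holds initially because $D(\mu_0)=0$. Step 2.1 raises the left side by at most $\ell$ and the right side by $2K\ell$. After a rejection, Lemma 3.1 gives $D<W+K\ell$, so Steps 2.2 and 2.3 also preserve (3.2).

Call an iteration a *move* if it decreases $\mu$. Step 2.2 never occurs more often than Step 2.1, so at least half of the first $k$ iterations are moves. The moves start at distinct integer values of $\log(\mu_0/\mu)$. Put

$$W'=2W+K\ell_0=O\big(d^3\log(\Lambda\chi)\big).$$

At most $|\mathcal S'|(2W'+1)$ moves start with $D\le W'$. They include every execution of Step 2.3, and each costs $O(d\nu\sqrt N)$ systems. This gives the first term of the bound.

Every other move is an accepted trial. By (3.2), it lowers $\log\mu$ by $\ell\ge D/(4K)$. Before the target is reached, we have $D\le\log(\mu_0/\mu)<S$. Group these moves by the nearest point of $\mathcal S'$, the side on which that point lies, and the integer $j$ with $2^j\le D<2^{j+1}$. Within a group, the starting values of $\log\mu$ lie in an interval of length $2^j$, so the group has at most $4K+1$ moves. There are $O(|\mathcal S'|\log S)$ groups. This gives the second term.

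(ii) There are infinitely many moves, so $\mu\to0$. Eventually $\log\mu$ lies below $\mathcal S'$ and $D>W'$. From then on, Step 2.3 does not occur, and each move multiplies $D$ by at least $1+1/(4K)\ge\varrho^2$. Hence $\log(1/\mu)\ge c'\varrho^k$ for some $c'>0$ and all large $k$.

In the rest of this proof, implied constants may depend on the problem. For small $\mu$, (2.11) gives $\dot u_i-\rho_iu_i=O(\mu^\gamma)$. If $\rho_i=0$, integration shows that $u_i$ has a limit and differs from it by $O(\mu^\gamma)$. Otherwise $\rho_i>\gamma$, and integrating the derivative of $\mu^{-\rho_i}u_i$ gives $u_i=O(\mu^\gamma)$. Thus $x(\mu)=x^\infty+O(\mu^\gamma)$ for some $x^\infty\in B$.

On the trajectory, $x_iF_i\le\mu$ and $-(b_i-x_i)F_i\le\mu$, so $x^\infty$ solves (2.2). Finally, (3.1) and $\ell\ge D/(4K)$ give $\|y^0-x(\mu)\|=O(2^{-8\ell})=O(\mu^{2/K})$. The stated rate follows. □

## 4 Global and Superlinear Convergence for NCP(F)

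We return to (1.1), with $F$ of the form (1.2) in $n$ variables.

**Assumption 1.** $M\in P_*(\kappa)$. Each $f_i$ is continuous on $[0,R]$, and a partition of $[0,R]$ is given into finitely many intervals on which $f_i$ is of type $d$. The total number of intervals over all $i$ is $N$.

**Assumption 2.** NCP(F) has a solution in $[0,R/2]^n$.

For nondecreasing polynomials of degree at most $d$, cut at the real parts of the zeros of each nonzero $f_i'$ and take $U=1$. This gives $N\le nd$.

Such a partition also exists for every continuous nondecreasing function that is analytic on each of finitely many closed pieces. On a nonconstant piece, cut so that each interval contains at most one zero $t_0$ of $f_i'$, at an endpoint. Take $P=\pm(t-t_0)^k$, where $k$ is the order of that zero, or $P=1$ if there is none. Then subdivide until the condition on $U$ holds. Neither $N$ nor $d$ changes when a constant vector is added to $F$.

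We use the interval splitting of separable programming. List the intervals as $[a_\alpha,a_\alpha+b_\alpha]$, $\alpha=1,\dots,N$, and let $i(\alpha)$ be the variable to which interval $\alpha$ belongs. Define

$$(Ez)_i=\sum_{i(\alpha)=i}z_\alpha,\qquad \hat M=E^TME,\qquad \hat F_\alpha(z)=(\hat Mz)_\alpha+f_{i(\alpha)}(a_\alpha+z_\alpha). \tag{4.1}$$

We apply Algorithm 1 to $\hat F$ on $B=\prod_\alpha[0,b_\alpha]$. By elimination, each Newton system reduces to an $n\times n$ system whose matrix is $M$ plus a positive diagonal matrix. Let $L\ge1$ be a common Lipschitz constant of the $f_i$ on $[0,R]$.

**Lemma 4.1** *Let Assumption 1 hold.*

*(i) $\hat M\in P_*(\kappa)$ and $\chi(\hat M)\le\chi(M)$.*

*(ii) Let $z\in B$ and $\mu\ge0$ satisfy $z\hat F(z)\le2\mu$ and $-(b-z)\hat F(z)\le2\mu$ componentwise. Put $x=Ez$ and $\phi=F_i(x)$. Then*

$$\min\{x_i,\phi\}\,\phi\le8NL\mu\ \text{ if }\phi>0,\qquad \min\{R-x_i,|\phi|\}\,|\phi|\le8NL\mu\ \text{ if }\phi<0 .$$

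**Proof** (i) For any $z$ and $x=Ez$, the products $z_\alpha(\hat Mz)_\alpha$ with $i(\alpha)=i$ add up to $x_i(Mx)_i$. Since $\varphi$ is subadditive, $\hat M\in P_*(\kappa)$.

Let $(z,\hat Mz)$ be elementary. Suppose the support of $z$ contains two indices belonging to the same variable. By minimality, $z$ is then a multiple of the difference of the corresponding unit vectors, and $\hat Mz=0$, so its imbalance is 1. Otherwise $(Ez,MEz)$ has the same set of nonzero values as $(z,\hat Mz)$. It is elementary, since a vector of smaller support would lift to one for $\hat M$.

(ii) Let $\phi>0$ and $t=x_i-\phi/(2L)$, and consider the intervals of variable $i$. If $a_\alpha+z_\alpha\ge t$, then $\hat F_\alpha(z)\ge\phi/2$, so $z_\alpha\le4\mu/\phi$. The remaining intervals $[a_\alpha,a_\alpha+z_\alpha]$ have disjoint interiors and total length at most $\max\{t,0\}$. Hence $x_i\le\max\{t,0\}+4N\mu/\phi$, that is,

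$$\min\{x_i,\phi/(2L)\}\le4N\mu/\phi .$$

This implies the first bound. The second follows by reflecting $[0,R]$. □

We can now state the main result. Let $z^k$ be the node $y^0$ after $k$ iterations, and put

$$x^k=Ez^k,\qquad \Gamma=2+R+R^{-1}+L+\|M\|+\|f(0)\|.$$

**Theorem 4.2** *Suppose that Assumptions 1 and 2 hold, and apply Algorithm 1 to (4.1).*

*(i) For every $\epsilon\in(0,1)$, an iterate with $\|H(x^k)\|_\infty\le\epsilon$ is obtained after solving*

$$O\Big((1+\kappa)N^{5/2}d^6\log\big(Nd(1+\kappa)\chi(M)\big)+N^2d^4\log\log(\Gamma/\epsilon)\Big)$$

*Newton systems. The implied constant is absolute. For polynomial $f_i$ of degree at most $d$, with the partition described above, this gives (1.3).*

*(ii) The whole sequence $\{x^k\}$ converges to a solution of NCP(F), with R-order at least $1+1/(100(d+1)^2)$. All but finitely many iterations solve at most 18 Newton systems.*

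*(iii) Suppose that $f_i$ is affine on every interval of the partition. At iteration $k$, select those of the affine functions $z_\alpha$, $b_\alpha-z_\alpha$, $\hat F_\alpha(z)$ whose absolute value at $z^k$ is at most $1/k$. Let $\bar z^k$ be the orthogonal projection of $z^k$ onto their common zero set, when that set is nonempty. For all large $k$, $\bar z^k$ exists and $E\bar z^k$ solves NCP(F) exactly.*

**Proof** (i) By (3.1), $|\Phi_\alpha(z^k,\mu)|\le\mu/\delta_\alpha$. With (2.3), this gives the hypotheses of Lemma 4.1(ii).

Let $x^*\le R/2$ solve NCP(F), and put

$$z_\alpha^*=\min\big\{b_\alpha,\max\{0,x^*_{i(\alpha)}-a_\alpha\}\big\}.$$

Then $Ez^*=x^*$. Since each $f_i$ is nondecreasing, $z^*$ solves the box problem for $\hat F$. By Proposition 2.2, each coordinate of $z^k$ differs from that of the trajectory point by at most half the latter's distance to the boundary. Proposition 2.3(ii) therefore gives $b-z^k\ge(b-z^*)/(2\Lambda_0)$. Summing over the intervals of variable $i$, we get

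$$R-x_i^k\ge\frac{R-x_i^*}{2\Lambda_0}\ge\frac R\Lambda. \tag{4.2}$$

By Lemma 4.1(ii) and (4.2), $\|H(x^k)\|_\infty\le\epsilon$ as soon as $8NL\mu\le\min\{\epsilon,R/\Lambda\}^2$. Since $\mu_0\le(\Lambda\Gamma)^{O(1)}$, it suffices to take $S=O(\log(\Lambda\Gamma/\epsilon))$ in Theorem 3.2(i). Then $\log S=O(\log\Lambda+\log\log(\Gamma/\epsilon))$, and Lemma 4.1(i) gives the stated bound.

(ii) By Theorem 3.2(ii), $z^k$ converges at the stated rate to a solution $z^\infty$ of the box problem. Lemma 4.1(ii) with $\mu=0$ shows that $Ez$ solves NCP(F) whenever $z$ solves the box problem and all components of $Ez$ are below $R$. By (4.2), this applies to $z^\infty$. The cost per iteration follows because Step 2.3 occurs finitely often.

(iii) We have $\|z^k-z^\infty\|=o(1/k)$. For large $k$, the selected functions are therefore exactly those that vanish at $z^\infty$. Their zero set contains $z^\infty$, so $\bar z^k$ exists and tends to $z^\infty$. The other functions eventually have the same strict signs at $\bar z^k$ as at $z^\infty$. Thus $\bar z^k$ solves the box problem, and all components of $E\bar z^k$ are below $R$. The argument in (ii) completes the proof. □

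The identification and projection in part (iii) are standard devices [10, 27].

**Remark 4.3** Consider minimizing a sum of convex univariate polynomials of fixed degree subject to $Ax\ge h$ and $x\ge0$, with $A$ totally unimodular. This includes network flow problems. The optimality system has the form (1.2) with a skew-symmetric, totally unimodular $M$, so $\kappa=0$ and $\chi=1$. Let $n$ count variables and constraints. Given a bound on one primal-dual solution, residual $\epsilon$ is reached after

$$O\big(n^{5/2}\log n+n^2\log\log(\Gamma/\epsilon)\big)$$

Newton systems.

**Remark 4.4** One more linear system per iteration retains the quadratic rate of [16]. Suppose that $F'$ is Lipschitz near $x^\infty=Ez^\infty$, and that the limiting Jacobians $G^0(x)$ of [16] have uniformly bounded inverses there. As in the proof of [16, Theorem 3.5], the point $T(x)=x-G^0(x)^{-1}H(x)$ satisfies $\|T(x)-x^\infty\|=O(\|x-x^\infty\|^2)$. This also gives $\|x-x^\infty\|=O(\|H(x)\|)$ locally.

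Set $\tilde x^0=x^0$. Let $\tilde x^{k+1}$ be whichever of $x^{k+1}$ and $T(\tilde x^k)$ has the smaller residual $\|H\|_\infty$, admitting the latter only if it exists and lies within $1/(k+1)$ of $x^{k+1}$. Theorem 4.2(i) then holds for $\{\tilde x^k\}$ as well, and $\tilde x^k\to x^\infty$.

The local error bound gives $\|\tilde x^k-x^\infty\|=O(\|H(x^k)\|)=o(1/k)$, so $T(\tilde x^k)$ is eventually always admitted. Consequently,

$$\|\tilde x^{k+1}-x^\infty\|=O\big(\|H(T(\tilde x^k))\|\big)=O\big(\|\tilde x^k-x^\infty\|^2\big).$$
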